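# Sub-sampling for Contextual Bandits: Square-Root Regret without a Reward Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a policy to a random part of the data and following it greedily is a common way to explore in contextual bandits. We prove that a version of this heuristic works without a model of the rewards. The algorithm keeps a committee, which starts with the $K$ constant policies and grows by policies fitted to random halves of the importance-weighted history. In each round it follows a random member. For i.i.d. contexts and bounded rewards, any class of $N$ policies, and a batch length tuned to $K$, $N$ and the horizon $T$, the expected regret is $O(\sqrt{KT}\,\ln(NT)\ln^3T)$ times the bound on the rewards. The algorithm does not need to know that bound. The result extends to classes of finite Natarajan dimension. The rate is optimal in $K$ and $T$ up to logarithms, but has an extra factor $\sqrt{\ln N}$ compared with the best known algorithms. In return, the learner sees only sub-samples of the logged data, and all its calls fit in $O(\ln(NT)\ln T)$ parallel stages.

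**Keywords:** Contextual Bandits, Sub-sampling, Bagging, Agnostic Learning.

## 1 Introduction

In a contextual bandit problem, a decision maker repeatedly observes a context $x_t$, chooses one of $K$ actions $a_t$, and sees only the reward $r_t(a_t)$ of that action. A *policy* maps contexts to actions, and $\mu(\pi)$ denotes its mean reward. Given a class $\Pi$ of policies, the expected regret after $T$ rounds is

$$\mathfrak R_T=T\sup_{\pi\in\Pi}\mu(\pi)-\mathbb E\sum_{t=1}^T r_t(a_t).\tag{1}$$

The problem is called *agnostic* when no relation is assumed between $\Pi$ and the rewards. There is then no reward model from which to compute a posterior or a confidence interval for an action. Re-sampling still makes sense, since one can always run a supervised learner on part of the data. We ask whether this is a sound way to explore.

**Previous Work.** Baransi, Maillard and Mannor [4] introduced **BESA**, which compares arms on sub-samples of their histories and needs neither the family nor the range of the rewards. They gave a regret bound for two arms under a balance condition, and proposed contextual bandits as a next step. Without contexts, related rules are now known to be asymptotically optimal in one-parameter exponential families [5, 9].

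With contexts, bootstrap and bagging have mostly been studied by experiment [1, 6, 12]. The plain bootstrap can have linear regret even with two arms [17]. Guarantees exist for methods that add artificial noise to the rewards, under a correctly specified model that is linear [16] or has bounded eluder dimension [14]. With full information, following the leader on a random part of the past is analysed in [13, 19].

Agnostic guarantees come from other methods. Exp4 has regret $O(\sqrt{KT\ln N})$ but enumerates the class [2]. Epoch-greedy uses a supervised learner and has regret of order $T^{2/3}$ [18]. The algorithms of [1, 11] recover the rate of Exp4, up to logarithms, by enforcing a variance constraint for every policy. In [1] this takes $\tilde O(\sqrt{KT/\ln N})$ sequential calls to the learner, on specially constructed costs. Recent oracle-based methods give first-order bounds [25] or handle adversarial losses [3, 8]. A logarithmic number of calls is known to suffice when the reward model is correct [22].

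**Contribution.** We introduce **BESP** (**B**est **E**mpirical **S**ampled **P**olicy) and prove that, for i.i.d. data with bounded rewards and a suitable batch length, its expected regret is $\tilde O(\sqrt{KT}\ln N)$. Here $\tilde O$ hides powers of $\ln(KT)$. To our knowledge, this is the first $\sqrt T$ guarantee for exploration by re-sampling in agnostic contextual bandits. We also know of no earlier $\sqrt T$ guarantee in this setting whose calls to the learner fit in polylogarithmically many parallel stages. We do not improve the regret rate of [1].

Section 2 defines the algorithm, Section 3 gives examples and Section 4 explains the mechanism. Section 5 states the results, which are proved in the appendix.

**Setup and Notations.** Let $K\ge2$, $T\ge3$ and $[K]=\{1,\dots,K\}$. The pairs $(x_t,r_t)\in\mathcal X\times[-B,B]^K$ are i.i.d. copies of $(x,r)$, and $\mu(\pi)=\mathbb E\,r(\pi(x))$. Their law and the bound $B$ are unknown.

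A *record* is a triple $(x,a,y)$ with $y\in\mathbb R$. Given a set $I$ of records, an *oracle with error $\eta$* returns a policy that maximizes

$$\sum_{(x,a,y)\in I}y\,\mathbb I\{\pi(x)=a\}\tag{2}$$

over $\Pi$ up to an additive $\eta$. Its output depends only on $I$ and on fresh randomness. The letter $C$ denotes universal constants, and $\lesssim$ means inequality up to such a constant.

## 2 The BESP Algorithm

---

**Algorithm 1.** **BESP**

**Require:** an oracle for $\Pi$, an integer batch length $b\ge1$, and an integer schedule $1=j_1<j_2<\cdots$, with $j_0=0$.

1. Start with a committee made of the $K$ constant policies.
2. **For** batches $j=1,2,\dots$ do steps 3 and 4.
3. In each of the $b$ rounds $t$ of the batch, observe $x_t$ and play the action $a_t$ of a uniformly random member. Store $(x_t,a_t,y_t)$, where $y_t=r_t(a_t)/Q_j(a_t|x_t)$ and $Q_j(a|x)$ is the fraction of members that choose $a$ at $x$.
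4. **If** $j=j_s$ for some $s$, repeat $j_s-j_{s-1}$ times, independently: keep each stored record with probability $1/2$, call the oracle on the kept records, and add its output to the committee.

---

Members are counted with multiplicity and are never removed. The constant policies need not belong to $\Pi$. After batch $j_s$ the committee has $K+j_s$ members.

**BESP, BESA and Bagging.** Like **BESA**, the algorithm picks the empirical best on a random sub-sample. **BESA** makes the comparison fair by equalizing sample sizes. Contexts may never repeat, so **BESP** uses importance weights instead. Step 4 is bagging with the double-or-nothing bootstrap [12]. The two additions to ordinary bagging are the $K$ initial members and the retention of old members. The proof uses both.

## 3 Examples

These examples follow from Section 5, with $B=1$ and $T\ge K$. We report no simulations.

**No context.** Let $\Pi$ be the set of constant policies. The regret is $\tilde O(\sqrt{KT})$ for all bounded reward distributions and any number of arms. No balance condition is needed.

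**Linear policies.** Let $\Pi$ consist of the maps $x\mapsto\arg\max_a\langle\theta,\psi(x,a)\rangle$ with $\theta\in\mathbb R^d$. Its Natarajan dimension is at most $d$ [21, Ch. 29]. Given an oracle for this class, the regret is $\tilde O(d\sqrt{KT})$, however far from linear the mean rewards are.

**A class of unknown size.** Take $b=\lceil\sqrt{T/K}\rceil$ and train one member after every batch. This uses no information about $\Pi$, and the regret is $\tilde O(\sqrt{KT}\ln^2N)$.

## 4 Intuition and Properties

### 4.1 Why Does It Work?

This subsection is informal. If an action holds a share $Q$ of the votes, its estimated total reward over $n$ rounds has an error of order $\sqrt{n/Q}$. Discarding a random half of the records perturbs the estimate by the same order. Neglected actions therefore receive larger perturbations, win on some sub-samples, and regain votes.

With many policies, the danger is that a poorly explored policy takes the lead through estimation error alone. Sub-sampling gives advance warning of this. Adding a fraction of order $1/\ln N$ of new data acts like a slight increase in the sub-sampling noise. Such an increase changes the mean estimation error of the sub-sampled leader by only a constant factor. So poorly explored policies cannot gain much soon unless such policies already win on sub-samples. If they do, they join the committee and are explored.

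### 4.2 Properties of the Algorithm

**Simplicity.** The algorithm computes no bonus or confidence set, and creates no artificial records.

**Flexibility.** It does not use $B$. With an exact oracle that breaks ties in a fixed order, multiplying all rewards by a positive constant leaves its decisions unchanged.

**Efficiency.** It makes at most $T/b$ oracle calls. The calls in one execution of step 4 can run in parallel, and we refer to them as one *stage*. Approximate maximization is enough.

## 5 Regret Upper-Bound

The schedule must retrain often enough. Throughout, $c=2^{-28}$.

**Definition 1.** *A schedule is $L$-dense if $j_{s+1}\le(1+c/L)j_s+1$ for all $s\ge1$.*

The schedule $j_s=s$ is $L$-dense for every $L$.

**Theorem 1.** *Assume i.i.d. contexts and rewards, with rewards in $[-B,B]$. Let $|\Pi|=N$, $L\ge\ln(NT)$ and $w=K+T/b$. If the schedule is $L$-dense and the oracle has error at most $BwL$, then **BESP** satisfies*

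$$\mathfrak R_T\le C\,B\,\big(bK+wL^2\big)\ln^3T .$$

**Corollary 1.** *In the same setting, let $T\ge K$ and $L=\ln(NT)$.*

1. *With $b=\lceil L\sqrt{T/K}\rceil$ and $j_{s+1}=\lfloor(1+c/L)j_s\rfloor+1$, we have $\mathfrak R_T\lesssim BL\sqrt{KT}\ln^3T$. There are at most $\sqrt{KT}/L$ oracle calls, in $O(L\ln T)$ stages.*
2. *With $b=\lceil\sqrt{T/K}\rceil$ and $j_s=s$, we have $\mathfrak R_T\lesssim BL^2\sqrt{KT}\ln^3T$.*

**Theorem 2.** *Let $\Pi$ have Natarajan dimension $1\le d<\infty$ and satisfy the usual measurability conditions (countability suffices). Then Theorem 1 and Corollary 1 hold with $L=C_0\,d\ln(KT)$, for a universal constant $C_0$.*

*Remark 1.* Every algorithm has worst-case regret $\Omega(B\sqrt{KT})$ for $T\ge K$, already for constant policies [2]. The powers of $K$ and $T$ are therefore optimal.

*Remark 2.* We have not optimized the constants or the powers of $\ln T$. In particular, $c$ is so small that the bound on the number of stages is of asymptotic interest only.

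The proof follows the expected score of the sub-sampled leader, as in the be-the-leader argument [15]. We control its growth by a soft maximum and a discrete integration by parts, in the manner of Gaussian comparison proofs [10]. A count of votes, close to the counterfactual counts of [24], then bounds the variance of the trained members.

The main difficulty is that old records carry the noise of earlier committees, whereas we need the noise of the current one. The current committee was fitted to those same records, so we cannot treat its probabilities as fixed when re-weighting them. The next lemma shows that suitable weights exist anyway. They appear only in the analysis.

For a set $A\subset\mathcal X\times[K]$ and $\alpha\in[0,1]^n$, write

$$\Lambda(A)=\sum_{t\le n}\mathbb E\big[y_t^2\,\mathbb I\{(x_t,a_t)\in A\}\mid\text{past}\big],\qquad \hat\nu_\alpha(A)=\sum_{t\le n}\alpha_ty_t^2\,\mathbb I\{(x_t,a_t)\in A\}.$$

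**Lemma 1 (Re-weighting the history).** *Fix $n\le T$ and suppose $|y_t|\le w$ for $t\le n$. Let $\mathcal A$ be a fixed family of at most $N^2$ sets, $L\ge\ln(NT)$ and $\tau=\lceil7\ln T\rceil w$. With probability at least $1-1/T$, for every measure $\nu'\le\Lambda$ there exists $\alpha\in[0,1]^n$ such that*

$$\tfrac1{64}\nu'(A)-\tau^2L\le\hat\nu_\alpha(A)\le\nu'(A)+\tau^2L\qquad\text{for all }A\in\mathcal A .$$

The measure $\nu'$ may depend on the data in any way. The proof combines a minimax step, as in dense model theorems [20], with random sparsification of mixtures, as in [11].

## 6 Discussion and Conclusion

A growing committee of policies fitted to random halves of the logged data attains $\sqrt T$ regret in i.i.d. agnostic contextual bandits. This gives a contextual extension of the kind proposed in [4], and it keeps the independence from the reward family and scale.

Several questions remain. We do not know whether the extra factor $\sqrt{\ln N}$ belongs to the algorithm or to the proof, where it comes from comparing the maximum with the soft maximum about $\ln N$ times per doubling of the data. Our bounds hold in expectation only, and do not cover adversarial rewards. Logarithmic regret on each instance should not be expected, since it is incompatible with a $\sqrt T$ worst-case bound when the range is unknown [23].

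## References

[1] Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., Schapire, R.: Taming the monster: a fast and simple algorithm for contextual bandits. ICML (2014)

[2] Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.: The nonstochastic multiarmed bandit problem. SIAM J. Comput. 32(1) (2002)

[3] Banihashem, K., Hajiaghayi, M.: Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109

[4] Baransi, A., Maillard, O.-A., Mannor, S.: Sub-sampling for multi-armed bandits. ECML PKDD (2014)

[5] Baudry, D., Kaufmann, E., Maillard, O.-A.: Sub-sampling for efficient non-parametric bandit exploration. NeurIPS (2020)

[6] Bietti, A., Agarwal, A., Langford, J.: A contextual bandit bake-off. JMLR 22 (2021)

[7] Boucheron, S., Bousquet, O., Lugosi, G.: Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. 9 (2005)

[8] Buzaglo, G., Hazan, E.: Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760

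[9] Chan, H.P.: The multi-armed bandit problem: an efficient nonparametric solution. Ann. Statist. 48(1) (2020)

[10] Chatterjee, S.: An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424

[11] Dudík, M., Hsu, D., Kale, S., Karampatziakis, N., Langford, J., Reyzin, L., Zhang, T.: Efficient optimal learning for contextual bandits. UAI (2011)

[12] Eckles, D., Kaptein, M.: Thompson sampling with the online bootstrap. arXiv:1410.4009

[13] van Erven, T., Kotłowski, W., Warmuth, M.: Follow the leader with dropout perturbations. COLT (2014)

[14] Ishfaq, H., et al.: Randomized exploration in reinforcement learning with general value function approximation. ICML (2021)

[15] Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. J. Comput. Syst. Sci. 71(3) (2005)

[16] Kveton, B., Szepesvári, C., Ghavamzadeh, M., Boutilier, C.: Perturbed-history exploration in stochastic linear bandits. UAI (2019)

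[17] Kveton, B., et al.: Garbage in, reward out: bootstrapping exploration in multi-armed bandits. ICML (2019)

[18] Langford, J., Zhang, T.: The epoch-greedy algorithm for contextual multi-armed bandits. NIPS (2007)

[19] Li, Z., Tewari, A.: Sampled fictitious play is Hannan consistent. Games Econ. Behav. 109 (2018)

[20] Reingold, O., Trevisan, L., Tulsiani, M., Vadhan, S.: Dense subsets of pseudorandom sets. FOCS (2008)

[21] Shalev-Shwartz, S., Ben-David, S.: Understanding Machine Learning. Cambridge University Press (2014)

[22] Simchi-Levi, D., Xu, Y.: Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. Math. Oper. Res. 47(3) (2022)

[23] Hadiji, H., Stoltz, G.: Adaptation to the range in K-armed bandits. JMLR 24 (2023)

[24] Xu, Y., Zeevi, A.: Upper counterfactual confidence bounds: a new optimism principle for contextual bandits. arXiv:2007.07876

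[25] Oracle-efficient first-order regret bounds for general agnostic contextual bandits. arXiv:2612.44162

## Appendix

### A Proof of Lemma 1

Write $\hat\nu$ for $\hat\nu_\alpha$ with all weights equal to one, and $\hat\nu(f)$, $\Lambda(f)$ for integrals. Both measures have mass at most $Tw^2$. Put $M=\lceil7\ln T\rceil\ge8$ and $I=\lceil\log_2T\rceil\le M$.

**Duality.** Let $f=\sum_A\beta_A^+\mathbb I_A$ and $g=\sum_A\beta^-_A\mathbb I_A$, where the numbers $\beta_A^\pm\ge0$ have total sum one. We show that, with probability at least $1-1/T$, all such pairs satisfy

$$\Lambda\big((f-6g)_+\big)\le64\,\hat\nu\big((f-g)_+\big)+64\tau^2L.\tag{3}$$

This is enough. For any $\nu'\le\Lambda$, it gives

$$\max_\alpha\hat\nu_\alpha(f-g)=\hat\nu\big((f-g)_+\big)\ge\nu'\big(\tfrac1{64}f-g\big)-\tau^2L .$$

So every convex combination of the required linear inequalities holds for some $\alpha\in[0,1]^n$. By the minimax theorem, one $\alpha$ satisfies them all.

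**Concentration.** For $1\le i\le I$, consider a list of $2^iM$ sets of $\mathcal A$, each labelled $+$ or $-$. Let $Y(\zeta)$ be the number of positive sets containing the point $\zeta$, minus twice the number of negative sets containing it. Put $R=\{Y\ge M\}$. At level $i$ there are at most $(2N^2)^{2^iM}\le\exp(2\cdot2^iML)$ such sets $R$.

Since $e^{-u}\le1-u/2$ on $[0,1]$, successive conditioning shows that $\exp\big((\Lambda(R)/2-\hat\nu(R))/w^2\big)$ has mean at most one. By Markov's inequality and a union bound,

$$\Lambda(R)\le2\hat\nu(R)+6w^22^iML\tag{4}$$

holds for all levels and all lists, except with probability $\sum_ie^{-2^iML}\le1/T$. We work on this event.

**Sparsification.** Given $f$ and $g$, draw the entries of the list independently from $\beta$, and let $P_i(\zeta)$ be the probability that $\zeta\in R$. Markov's inequality for $(3/2)^Y$ and for $2^{-Y}$ gives

$$P_i\le(2/3)^Me^{2^iM(f-g)/2},\qquad 1-P_i\le2^Me^{-2^iM(f-6g)/2}.$$

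Hence $P_i\le e^{-M/7}\le1/T$ where $f-g\le2^{-i-1}$, and $P_i\ge1/2$ where $f-6g\ge2^{1-i}$. Summing over levels,

$$(f-6g)_+\le8\sum_{i=1}^I2^{-i}P_i+\frac2T,\qquad \sum_{i=1}^I2^{-i}P_i\le4(f-g)_++\frac1T .$$

Averaging (4) over the list shows that it holds with $P_i$ in place of $R$. Therefore

$$\Lambda\big((f-6g)_+\big)\le64\,\hat\nu\big((f-g)_+\big)+18w^2+48w^2IML ,$$

which implies (3). ∎

### B Proof of Theorem 1

We measure rewards in units of $B$, so that $B=1$. Let $\pi^\star$ maximize $\mu$ over $\Pi$, and put $\Delta(\pi)=\mu(\pi^\star)-\mu(\pi)$ and $\ell=\ln T$. Let $k$ be the largest element of the schedule with $kb<T$. If there is none, then $b\ge T$ and the theorem follows from $\mathfrak R_T\le2T$. The trained members used up to time $T$ are $\pi_1,\dots,\pi_k$, in order of arrival.

#### B.1 Preliminaries

**The committee.** In batch $i$, let $c_i$ be its size and $V_i(x,a)\ge1$ the number of votes for $a$ at $x$. Then $Q_i=V_i/c_i$, and $V_i$ is nondecreasing in $i$. Since $j_{s+1}\le2j_s+1$,

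$$(K+i)/2\le c_i\le K+i.\tag{5}$$

In particular $|y_t|\le w$ for $t\le kb$. Each constant policy has regret at most 2 per round, so

$$\mathfrak R_T\le\sum_{i\le\lceil T/b\rceil}\frac b{c_i}\Big(2K+\sum_{l\le k}\mathbb E\Delta(\pi_l)\Big)\lesssim\ell\Big(bK+b\sum_{l\le k}\mathbb E\Delta(\pi_l)\Big).\tag{6}$$

**An independent sub-sample.** Let $z_t(\pi)=y_t\mathbb I\{\pi(x_t)=a_t\}$. Its mean given the past is $\mu(\pi)$. Let $\varepsilon_1,\varepsilon_2,\dots$ be i.i.d. uniform signs, independent of the whole run, and define the functions on $\Pi$

$$S_n=\sum_{t\le n}(1+\varepsilon_t)z_t,\qquad \xi_t=(1+\varepsilon_t)z_t-\mu .$$

For $j\le k$ in the schedule, let $\tilde\pi_j$ be the output of the oracle on the records $t\le jb$ with $\varepsilon_t=1$. It has the law of a member trained after batch $j$, and

$$S_{jb}(\tilde\pi_j)\ge\max S_{jb}-2wL.\tag{7}$$

With $x$ an independent context, set

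$$p_j=\mathbb E\max S_{jb}-jb\,\mu(\pi^\star),\qquad D_j=\mathbb E\Delta(\tilde\pi_j),\qquad v_j=\mathbb E\frac1{V_{j+1}(x,\tilde\pi_j(x))}.$$

Evaluating $S_{jb}$ at $\pi^\star$ shows that $p_j\ge0$.

Let $j<j'\le k$ be in the schedule, where $j=0$ is also allowed, and put $n=jb$, $n'=j'b$. We have $S_{n'}=S_n+\sum_{n<t\le n'}\xi_t+(n'-n)\mu$. Evaluating at $\tilde\pi_{j'}$ and using (7) gives

$$p_{j'}+(n'-n)D_{j'}\le\mathbb E\max\Big(S_n+\sum_{n<t\le n'}\xi_t\Big)-n\mu(\pi^\star)+2wL.\tag{8}$$

**The soft maximum.** Take $\tau=\lceil7\ln T\rceil w\ge8w$ and $F(f)=\tau\ln\sum_\pi e^{f(\pi)/\tau}$. Then $\max f\le F(f)\le\max f+\tau L$.

Write $\langle\cdot\rangle$ and $\operatorname{Var}$ for the mean and variance under the *Gibbs law* of $f$, which is proportional to $e^{f/\tau}$. For a function of two policies, $\langle\cdot\rangle$ averages over two independent draws. Thus $\operatorname{Var}(g)=\frac12\langle(g(\pi)-g(\pi'))^2\rangle$.

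The first two derivatives of $F$ in a direction $g$ are $\langle g\rangle$ and $\operatorname{Var}(g)/\tau$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$F(f+g)\le F(f)+\langle g\rangle+\operatorname{Var}(g)/\tau\qquad\text{if }\max g-\min g\le\tau .\tag{9}$$

This applies to $g=\xi_t$, whose range has length at most $2w+2\le4w$.

#### B.2 The Effect of Sub-sampling

Fix $j\le k$ in the schedule and $n=jb$. Let $\mathcal H$ be the run up to and including the training after batch $j$. Put $m(x,a)=\mathbb E[r(a)^2\mid x]$ and define the measure

$$\nu(A)=n\,\mathbb E_x\sum_a\mathbb I\{(x,a)\in A\}\frac{m(x,a)}{Q_{j+1}(a|x)} .$$

Batch $i$ contributes to $\Lambda$ the same expression, with $b$ and $Q_i$ in place of $n$ and $Q_{j+1}$. By (5), $Q_i\le4Q_{j+1}$ for $j/2\le i\le j$. Hence $\nu/8\le\Lambda$.

Let $A_\pi=\{(x,\pi(x)):x\in\mathcal X\}$. Apply Lemma 1 to the sets $A_\pi$ and their pairwise symmetric differences, with $\nu'=\nu/8$. On the event $\mathcal E$ of that lemma, let $\alpha$ be the feasible vector of least Euclidean norm. Both $\mathcal E$ and $\alpha$ are determined by $\mathcal H$. Define

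$$Z=\sum_{t\le n}\alpha_t\varepsilon_tz_t,\qquad \rho(\pi,\pi')^2=\nu(A_\pi\triangle A_{\pi'}),\qquad h(\pi)^2=\nu(A_\pi)+\tau^2L .$$

The triangle inequality in $L^2(\nu)$ gives $|h(\pi)-h(\pi')|\le\rho(\pi,\pi')$.

Let $\mathbb E_\varepsilon$ denote the average over $\varepsilon_1,\dots,\varepsilon_n$ and the oracle's randomness in $\tilde\pi_j$. The upper bound in Lemma 1 gives $\sum_t\alpha_t^2z_t(\pi)^2\le h(\pi)^2$. By Hoeffding's inequality, $Z\le2\sqrt L\,h$ on all of $\Pi$, except with probability $Ne^{-2L}\le1/T$. Since always $Z\le Tw$,

$$Z\le2\sqrt L\,h+\Omega\quad\text{for a scalar }\Omega\ge0\text{ with }\mathbb E_\varepsilon\Omega\le w.\tag{10}$$

The next lemma says that two policies drawn from the Gibbs law are close in $\rho$.

**Lemma 2.** *On $\mathcal E$, let $\theta\in[0,1]$ and let $f:\Pi\to\mathbb R$ not depend on $\varepsilon_1,\dots,\varepsilon_n$. Under the Gibbs law of $S_n+\theta Z+f$,*

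$$\mathbb E_\varepsilon\langle\rho^2\rangle\le2^{11}\tau\,\mathbb E_\varepsilon\langle Z\rangle+2^9\tau^2L .$$

*Proof.* Fix $t\le n$ and all other signs, and let $\varepsilon_t$ vary over $[-1,1]$. The derivative of $\langle z_t\rangle$ is $(1+\theta\alpha_t)\operatorname{Var}(z_t)/\tau$.

The function $z_t$ takes only the values $0$ and $y_t$. So any two Gibbs laws along this segment have density ratio at least $e^{-4w/\tau}\ge1/2$. A variance is a minimum of second moments, so the corresponding variances are also within a factor 2. Integrating the derivative gives

$$\mathbb E_\varepsilon\big[\varepsilon_t\langle z_t\rangle\big]\ge\frac1{2\tau}\mathbb E_\varepsilon\operatorname{Var}(z_t).$$

Multiply by $\alpha_t$ and sum over $t$. Since $\sum_t\alpha_t(z_t(\pi)-z_t(\pi'))^2=\hat\nu_\alpha(A_\pi\triangle A_{\pi'})$, the lower bound in Lemma 1 yields

$$\mathbb E_\varepsilon\langle Z\rangle\ge\frac1{4\tau}\Big(2^{-9}\,\mathbb E_\varepsilon\langle\rho^2\rangle-\tau^2L\Big).\qquad∎$$

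We deduce that a small bonus for poorly explored policies changes little, unless the sub-sampled leader is itself poorly explored.

**Lemma 3.** *On $\mathcal E$, with $\lambda_0=2^{-12}/\sqrt L$,*

$$\mathbb E_\varepsilon F(S_n+\lambda_0h)\le\mathbb E_\varepsilon\max S_n+\mathbb E_\varepsilon\sqrt{\nu(A_{\tilde\pi_j})/L}+C\tau L .$$

*Proof.* Let $\varphi(\lambda)=\mathbb E_\varepsilon F(S_n+\lambda h)$ for real $\lambda$. Then $\varphi'=\mathbb E_\varepsilon\langle h\rangle\ge\tau\sqrt L$. By Lemma 2 and (10),

$$\varphi''\le\frac{\mathbb E_\varepsilon\langle\rho^2\rangle}{2\tau}\le2^{10}\big(2\sqrt L\,\varphi'+w\big)+2^8\tau L\le\frac{\varphi'}{\lambda_0}.$$

So $\varphi'(\lambda+\lambda_0)\le e\,\varphi'(\lambda)$, and hence

$$\varphi(\lambda_0)\le\varphi(0)+e\big(\varphi(0)-\varphi(-\lambda_0)\big).$$

We have $\varphi(0)\le\mathbb E_\varepsilon\max S_n+\tau L$. Evaluating at $\tilde\pi_j$ and using (7),

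$$\varphi(-\lambda_0)\ge\mathbb E_\varepsilon\max S_n-2wL-\lambda_0\,\mathbb E_\varepsilon h(\tilde\pi_j).$$

The claim follows from $h(\pi)\le\sqrt{\nu(A_\pi)}+\tau\sqrt L$. ∎

New data can now be traded for that bonus.

**Lemma 4.** *If $j<j'\le k$ are in the schedule and $j'-j\le2^{-25}j/L$, then*

$$p_{j'}+(j'-j)\,b\,D_{j'}\le p_j+G_j,\qquad G_j=\sqrt{jb(K+j)v_j/L}+C\tau L .$$

*Proof.* Put $n'=j'b$. On $\mathcal E$, define for $n\le t\le n'$ the convex function

$$\Psi_t(\theta)=\mathbb E\Big[F\Big(S_n+\theta Z+\sum_{n<s\le t}\xi_s\Big)\,\Big|\,\mathcal H\Big].$$

By (5), $Q_i\ge Q_{j+1}/2$ for $j<i\le j'$. Given the run and the signs before a round $t\in(n,n']$, the vector $\xi_t$ has mean zero, and

$$\mathbb E\big(\xi_t(\pi)-\xi_t(\pi')\big)^2\le2\,\mathbb E\big(z_t(\pi)-z_t(\pi')\big)^2\le4\rho(\pi,\pi')^2/n .$$

Thus (9) gives

$$\Psi_t(\theta)\le\Psi_{t-1}(\theta)+\frac2{n\tau}\mathbb E\big[\langle\rho^2\rangle\mid\mathcal H\big],$$

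where the Gibbs law is the one in $\Psi_{t-1}(\theta)$.

The run is independent of the signs, so Lemma 2 applies conditionally, with $f=\sum_{n<s<t}\xi_s$. Also $\Psi_{t-1}'(\theta)=\mathbb E[\langle Z\rangle\mid\mathcal H]$. For $\theta\in[0,1]$ we obtain, using convexity in the second step,

$$\Psi_t(\theta)\le\Psi_{t-1}(\theta)+\frac{2^{12}}n\Psi_{t-1}'(\theta)+\frac{2^{10}\tau L}n\le\Psi_{t-1}\Big(\theta+\frac{2^{12}}n\Big)+\frac{2^{10}\tau L}n .$$

Iterate from $t=n'$ and $\theta=0$. This gives $\Psi_{n'}(0)\le\Psi_n(\theta_0)+\tau L$, with $\theta_0=2^{12}(n'-n)/n\le2^{-13}/L$. By (10), $\theta_0Z\le\lambda_0h+\Omega$. So on $\mathcal E$,

$$\mathbb E\Big[\max\Big(S_n+\sum_{n<t\le n'}\xi_t\Big)\,\Big|\,\mathcal H\Big]\le\mathbb E_\varepsilon F(S_n+\lambda_0h)+w+\tau L ,$$

and Lemma 3 bounds the right-hand side.

Outside $\mathcal E$, the maximum on the left is at most $\max S_n+3wT$, and this case has probability at most $1/T$. Finally, $\mathbb E\,\nu(A_{\tilde\pi_j})\le jb(K+j)v_j$. Take expectations, apply Jensen's inequality and substitute in (8). ∎

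#### B.3 Summation

Put $U=bK+wL^2$, and note that $L\sqrt{KT}\le U$. For $0<u\le k$, let $\sigma(u)$ be the least element of the schedule that is at least $u$. Member $\pi_l$ is trained after batch $\sigma(l)$, so

$$\sum_{l\le k}\mathbb E\Delta(\pi_l)=\int_0^kD_{\sigma(u)}\,du.\tag{11}$$

**Counting votes.** Let $W_l(x,a)=1+\#\{i<l:\pi_i(x)=a\}$. Then $W_l\le V_{\sigma(l)+1}$, and $(W_l,\tilde\pi_{\sigma(l)})$ has the law of $(W_l,\pi_l)$. For each $x$ and $a$, the successive members that vote for $a$ contribute $1,\frac12,\frac13,\dots$ to the sum below. Hence

$$\int_0^kv_{\sigma(u)}\,du\le\mathbb E\sum_{l\le k}\frac1{W_l(x,\pi_l(x))}\le K(1+\ln k)\lesssim K\ell.\tag{12}$$

**Early members.** Put $\kappa=c/L$, $\gamma=1+3\kappa$ and $u_0=1/\kappa$. Density of the schedule gives $\sigma(u)\le(1+\kappa)u+1$.

Apply (8) between $0$ and a schedule element $j\le k$. Then use (9) repeatedly, with $\tau$ replaced by $\tau'=4w+\sqrt{T(K+j)/L}$. For $t\le jb$, the conditional second moment of $\xi_t(\pi)$ is at most $2(K+j)$. Therefore

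$$p_j+jbD_j\le\tau'L+\frac{2T(K+j)}{\tau'}+2wL\lesssim wL+\sqrt{T(K+j)L}.$$

If $u\le\min(k,\gamma u_0)$, then $\max(1,u)\le\sigma(u)\lesssim L$. For such $u$ we get

$$p_{\sigma(u)}\lesssim U,\qquad\text{and}\qquad b\int_0^{\min(k,\gamma u_0)}D_{\sigma(u)}\,du\lesssim\ell U.\tag{13}$$

**Later members.** Suppose $k>\gamma u_0$. For $u\ge u_0$ we have $u\le\sigma(u)\le(1+2\kappa)u$. So for $u_0\le u\le k/\gamma$,

$$\kappa u\le\sigma(\gamma u)-\sigma(u)\le8\kappa\,\sigma(u)=2^{-25}\sigma(u)/L .$$

Lemma 4 then gives

$$p_{\sigma(\gamma u)}+\kappa ub\,D_{\sigma(\gamma u)}\le p_{\sigma(u)}+G_{\sigma(u)} .$$

Integrate over $[u_0,k/\gamma]$ against $du/u$, which is invariant under $u\mapsto\gamma u$. The terms in $p$ cancel except near the two ends, and the upper end can be dropped because $p\ge0$. This leaves

$$\frac{\kappa b}\gamma\int_{\gamma u_0}^kD_{\sigma(u)}\,du\le\int_{u_0}^{\gamma u_0}p_{\sigma(u)}\frac{du}u+\int_{u_0}^kG_{\sigma(u)}\frac{du}u .$$

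By (13), the first term on the right is at most $C\kappa U$. For the second, use $\sigma(u)\le2u$, the Cauchy–Schwarz inequality and (12):

$$\int_{u_0}^kG_{\sigma(u)}\frac{du}u\lesssim\tau L\ell+\Big(\frac bL\int_1^k\frac{K+u}u\,du\Big)^{1/2}(K\ell)^{1/2}\le\tau L\ell+\sqrt{\frac{(bK\ell+T)K\ell}L}.$$

Divide by $\kappa=c/L$. Since $\tau\lesssim w\ell$, $K\sqrt{bL}\le U$ and $\sqrt{KTL}\le U$,

$$b\int_{\gamma u_0}^kD_{\sigma(u)}\,du\lesssim\ell^2U .$$

Together with (13), (11) and (6), this gives $\mathfrak R_T\lesssim\ell^3U$. ∎

### C Proofs of Corollary 1 and Theorem 2

**Corollary 1.** Substitute the values of $b$ in Theorem 1. In part 1, the term $KL^2$ is at most $L\sqrt{KT}$ when $KL^2\le T$. Otherwise $\mathfrak R_T\le2BT\le2BL\sqrt{KT}$. The number of calls is at most $T/b$. Since $j_{s+1}\ge(1+c/L)j_s$, there are $O(L\ln T)$ stages. ∎

**Theorem 2.** Again let $B=1$. We may assume $d\le T$, since otherwise the bound is trivial. We use two standard facts.

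- The class $\Pi$ has at most $(nK^2)^d$ restrictions to any $n$ points (Natarajan's lemma, [21, Ch. 29]).
- For a class of sets with growth function $\Gamma$, with probability at least $1-\delta$, every set $A$ of the class contains at most $2T\,\mathbb P(A)+4\ln(4\Gamma(2T)/\delta)$ of $T$ i.i.d. points. This follows from the relative deviation bound [7, Theorem 5.1].

Suppose that $N\ge2$ policies pairwise disagree with probability more than $1/T$. With positive probability, $\lceil2T\ln N\rceil$ random contexts separate all pairs. So $N\le(3TK^2\ln N)^d$, which gives $\ln N\le2d\ln(6dTK^2)$.

Let $\Pi_0\subset\Pi$ be a maximal family of this kind. Each $\pi\in\Pi$ has a representative $\pi^\circ\in\Pi_0$ with $\mathbb P(\pi(x)\ne\pi^\circ(x))\le1/T$. For $C_0$ large enough, $L\ge\ln(|\Pi_0|T)$. Apply the second fact to the disagreement sets of pairs of policies. For $C_0$ large enough, with probability at least $1-1/T$, every $\pi$ differs from $\pi^\circ$ on at most $L$ of the contexts $x_1,\dots,x_T$.

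Now repeat Appendix B with $\pi^\star$, all maxima and all Gibbs laws taken over $\Pi_0$. Evaluate scores and gaps at the representatives, but keep the actual members in the votes and in $v_j$. There are three changes.

1. The nonnegative quantity $\max_{\Pi_0}S_{jb}-S_{jb}(\tilde\pi_j^\circ)$ has mean at most $2wL+2wL+2w\le6wL$. It enters (8) and Lemma 3 linearly, so this bound can replace (7) once expectations are taken in Lemma 4.
2. We have $\nu(A_{\pi^\circ})\le\nu(A_\pi)+w$. The extra term is absorbed by $C\tau L$ in $G_j$.
3. We have $|\mu(\pi)-\mu(\pi^\circ)|\le2/T$ for all $\pi$. This adds at most 4 to (6).

Only the universal constants are affected. ∎
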